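\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\BLOCK}{\texttt{BLOCK}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{fact}{Fact}

\title{Pair-Matching: A Short Proof of the Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In pair-matching, a learner tests pairs of nodes of a hidden graph, never twice the same, in order to find many edges. Giraud, Issartel, Leh\'ericy and Lerasle solved this problem for the stochastic block model with two balanced communities. With $T$ queries, at most $B$ per node, and scaling parameter $s$, the optimal sampling-regret has order $T\wedge\big((\sqrt T\vee T/B)/s\big)$, and it is attained in polynomial time.

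This note gives a short proof of their theorem. The upper bound comes from running one routine on disjoint blocks of at most $B+1$ nodes, so that the constraint on the nodes needs no analysis. No community recovery theorem is used. The lower bound comes from a telescoping sum on a decision tree. It is stronger than the original one, since it needs no bound on the ratio of the two connection probabilities.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
When each link of a network has to be checked by an experiment, one wants to spend the experiments on pairs that are likely to be linked. A pair is tested only once, so all that is learned must be transferred to other pairs through the structure of the network. Giraud, Issartel, Leh\'ericy and Lerasle \cite{GILL} determined the cost of this learning for a network with two communities. Their rate has a simple reading: it is the number of nodes that must be involved, times the number of queries needed to guess the community of one node. Their proof is long, mainly because of the limit on the number of queries per node. The aim here is a proof that stays close to this reading.

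\subsection{Problem}
The $n$ nodes form two hidden communities of equal size. Two nodes are linked with probability $p$ if they share a community, and with probability $q<p$ otherwise. In the second case the pair is called \emph{bad}. A strategy adaptively queries $T$ distinct pairs, using each node at most $B$ times. Its \emph{sampling-regret} is the expected number of bad pairs it queries. The relevant measure of separation is the scaling parameter
\[
s=\frac{(p-q)^2}{p+q}.
\]

\subsection{Contribution}
We reprove the main theorem of \cite{GILL}, namely that the optimal sampling-regret has order
\[
\frac{\sqrt T\vee (T/B)}{s}\wedge T
\]
and is attained in polynomial time. Theorem~\ref{thm:main} below contains both the unconstrained and the constrained versions (Theorems~1 and~2 in the arXiv version of \cite{GILL}).

The algorithm keeps the three steps of \cite{GILL}: cluster a small core, screen other nodes against it, and pair the survivors. Three changes remove most of the analysis.
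\begin{enumerate}
\item \emph{The constraint is met by working in blocks.} In \cite{GILL}, a single nearly pure set of about $T/B$ nodes is grown through successive screenings. This requires compartments, a coupling, and an induction on the propagation of errors. But nothing forces all the exploited nodes to come from the same community. We treat disjoint blocks of at most $B+1$ nodes separately, and inside such a block the constraint cannot be violated.
\item \emph{Screening is one random walk per node.} The reference set has $O(1/s)$ wrong nodes in total. A waiting period of order $1/s$ absorbs them, wherever they are located. All nodes can therefore scan the reference set in the same fixed order, with no batches and no resampling.
\item \emph{The core is analysed directly.} The proof in \cite{GILL} imports a clustering theorem with exponentially small error. Here a union bound suffices, and it uses the same deviation inequality as the screening.
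\end{enumerate}
For the lower bound, we keep two ideas of \cite{GILL}: exchanging two nodes of opposite communities, and counting the nodes that are queried often. A direct Hellinger computation replaces the Kullback--Leibler inequalities and the case analysis. It also removes the assumption that $p/q$ is bounded.

Three outside results are used: Hoeffding's inequality, Ville's maximal inequality, and the Alon--Naor approximation algorithm \cite{AN}. The last one is a statement about arbitrary matrices and matters only for the running time. All the regret bounds hold if it is replaced by exhaustive search.

\subsection{Related literature}
The closest work is \cite{GILL}, which contains the only earlier proof that we know of. Adaptive queries in block models are also studied in \cite{YP,XH,BMOT}, where the goal is to classify the nodes and there is no regret.

Our treatment of the core follows Gu\'edon and Vershynin \cite{GV}, who combined a union bound over sign vectors with Grothendieck's inequality in sparse block models. We take the union bound over small sets of rows, in the spirit of the localised bounds of Fei and Chen \cite{FC}. Improving a rough partition by a vote is standard, see for example \cite{CRV}. Discarding a candidate as soon as a random walk gets too low goes back to Wald \cite{Wald}. Chandrasekaran and Karp \cite{CK} use a rule of this kind to search for a most biased coin.

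The lower bound of \cite{GILL} builds on the bandit inequalities of \cite{KCG,GMS}. Hellinger chain rules, and the corresponding changes of measure, are known tools for adaptive algorithms, see \cite{Jayram,LV,FKQR}. The elementary case needed here is proved in full.

\subsection{Organization and notation}
Section~\ref{sec:setting} recalls the model. Section~\ref{sec:block} deals with a single block. Section~\ref{sec:main} states the main theorem and assembles the blocks, and Section~\ref{sec:discussion} comments on its scope. The proofs are in Appendices~\ref{app:lower} to~\ref{app:ineq}.

We write $x\wedge y$ and $x\vee y$ for the minimum and the maximum, and $\|\cdot\|_1$ for the $\ell^1$ norm. Constants hidden in $O(\cdot)$ are numerical.

\section{Setting and Problem Formalization}\label{sec:setting}

\subsection{Two-Classes SBM}
Let $n$ be even, $V=\{1,\dots,n\}$, and $0<q<p\le 1/2$. Set
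\[
\tau=\frac{p+q}{2},\qquad \Delta=\frac{p-q}{2}.
\]
The communities are encoded by a vector $z\in\{-1,1\}^V$ that is balanced, meaning $\sum_a z_a=0$. Given $z$, the variables $A_{ab}=A_{\{a,b\}}$, indexed by pairs of distinct nodes, are independent Bernoulli variables with means $\tau+\Delta z_az_b$. The set of these laws $\mu$, as $z$ varies, is denoted by $\mathrm{cSBM}(n/2,n/2,p,q)$.

\subsection{Sequential Matching Strategies}
A strategy $\psi$ chooses pairs $\widehat e_1,\widehat e_2,\dots$ and receives the answers $A_{\widehat e_1},A_{\widehat e_2},\dots$ Each choice depends on the earlier answers and on internal randomness independent of $A$. Let $N_a(T)$ be the number of pairs containing $a$ among the first $T$ queries. For a permutation $\pi$ of $V$, let $\mu^\pi$ be the law of $(A_{\pi(e)})_e$ when $A\sim\mu$. The three requirements of \cite{GILL} are as follows.

\medskip
\noindent\textbf{Non-redundancy (NR).} \emph{The pairs $\widehat e_t$ are distinct.}

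\smallskip
\noindent\textbf{Invariance to labelling (IL).} \emph{For all $\mu$ and $\pi$, the law of $(\widehat e_t)_t$ under $\mu^\pi$ is the law of $(\pi^{-1}(\widehat e_t))_t$ under $\mu$.}

\smallskip
\noindent\textbf{Sparse sampling (SpS).} \emph{$N_a(T)\le B$ for every node $a$.}

\medskip
\noindent We denote by $\Psi_{B,T}$ the set of strategies meeting all three. Here $B$, written $B_T$ in \cite{GILL}, is a positive integer or $+\infty$. The value $+\infty$ gives the unconstrained problem.

\medskip
\noindent\textbf{Remark.} As noted in \cite{GILL}, random relabelling enforces (IL). Draw a uniform permutation $\Pi$, and run a given rule on $(A_{\Pi(e)})_e$, querying $\Pi(e)$ when the rule asks for $e$. Then (IL) holds because $\pi\circ\Pi$ is also uniform. In the new labelling, $z$ is uniform among balanced vectors.

\subsection{Objective of the Pair-matcher}
A pair $\{a,b\}$ is \emph{good} if $z_a=z_b$ and \emph{bad} otherwise. Let $N^{bad}(\psi,T)$ count the bad pairs among the first $T$ queries. Under (NR), the expected number of edges found is $pT-(p-q)\E_\mu[N^{bad}(\psi,T)]$. The objective is thus to minimise the sampling-regret $\E_\mu[N^{bad}(\psi,T)]$.

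\section{Warm-up: Pair-Matching in One Block}\label{sec:block}

\subsection{Regret in One Block}
The first result says that a constant fraction of all the pairs of a block can be queried at a cost of $O(1/s)$ bad pairs per node.

\begin{thm}\label{thm:block}
Let $z$ be uniform among balanced vectors, and let $\cB\subset V$ be a fixed set of $m\ge2$ nodes. The routine \BLOCK\ of Section~\ref{sec:algo} runs in polynomial time and always queries at least $m^2/400$ pairs. These pairs are distinct and lie inside $\cB$. The expected total number of bad pairs queried is at most $c_0m/s$, where $c_0$ is a numerical constant.
\end{thm}

The proof is in Appendix~\ref{app:block}.

\subsection{Algorithm for One Block}\label{sec:algo}
The routine approximately maximises $\|My\|_1=\max_{x\in\{-1,1\}^N}x^\top My$ over sign vectors $y$. This is the standard problem of approximating the $\ell^\infty\to\ell^1$ norm of a matrix.

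\begin{fact}[Alon and Naor \cite{AN}]
There are a numerical constant $\kappa\in(0,1]$ and a deterministic polynomial-time algorithm which, given any rational $N\times N$ matrix $M$, returns $\widehat y\in\{-1,1\}^N$ such that
\begin{equation}\label{eq:AN}
\|M\widehat y\|_1\ \ge\ \kappa\max_{y\in\{-1,1\}^N}\|My\|_1 .
\end{equation}
\end{fact}

\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Routine} \BLOCK

\medskip
\textbf{Inputs:} the parameter $s$ and a set $\cB$ of $m$ nodes.

\smallskip
\textbf{Internal constants:} $\eta=\kappa/10$, \ $b=\lceil 48/(\eta^2s)\rceil$, \ $N=\lceil\sqrt{mb}\,\rceil$.

\smallskip
If $m<64b$, query all the pairs of $\cB$ and stop.

\medskip
\textbf{Step 1: building a reference set}
\begin{enumerate}
\item[1.] Let $U$ be the first $N$ nodes of $\cB$, let $U'$ be the next $N$, and let $\cC$ be the rest. The nodes of $\cC$ are the \emph{candidates}.
\item[2.] Query the $N^2$ pairs between $U$ and $U'$. Let $\widehat\tau$ be the average answer, set $M=(A_{ij}-\widehat\tau)_{i\in U,\,j\in U'}$, and compute $\widehat y$ satisfying \eqref{eq:AN}.
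\item[3.] Let $R=\{r_1,\dots,r_L\}$ be the larger of the sets $\{i\in U:(M\widehat y)_i\ge0\}$ and $\{i\in U:(M\widehat y)_i<0\}$ (the first in case of a tie).
\end{enumerate}

\textbf{Step 2: screening the candidates}
\begin{enumerate}
\item[4.] For each $x\in\cC$, query $\{x,r_1\},\dots,\{x,r_L\}$ in this order. Stop early and \emph{reject} $x$ at the first $k\in\{4b,\dots,L\}$, if any, such that
\[
D_k(x):=\sum_{i=1}^k(A_{xr_i}-\widehat\tau)<0 .
\]
\end{enumerate}

\textbf{Step 3: pairing the survivors}
\begin{enumerate}
\item[5.] Query all the pairs of candidates that were not rejected.
\item[6.] While fewer than $m^2/400$ queries have been made, query a new pair of $\cB$.
\end{enumerate}
\end{minipage}}

\medskip
When $m\ge64b$, we have $8b\le N\le m/8+1\le m/4$. The routine is therefore well defined, and
\begin{equation}\label{eq:sizes}
|\cC|\ge m/2\ge N,\qquad L\ge N/2\ge4b .
\end{equation}
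The value of $N$ is chosen so that Step~1 makes only $O(m/s)$ queries.

\section{Constrained Optimal Pair-Matching}\label{sec:main}

\subsection{Main Result}

\begin{thm}\label{thm:main}
Let $0<q<p\le1/2$, $\mu\in\mathrm{cSBM}(n/2,n/2,p,q)$ and $B\in\{1,2,\dots\}\cup\{+\infty\}$. If $s\le1/12$, then for all $1\le T\le\binom n2$ and all $\psi\in\Psi_{B,T}$,
\begin{equation}\label{eq:lower}
\E_\mu\big[N^{bad}(\psi,T)\big]\ \ge\ \frac1{32}\left[\frac{\sqrt T\vee(T/B)}{12\,s}\wedge T\right].
\end{equation}
In the other direction, let $\psi$ be the polynomial-time strategy of Section~\ref{sec:algo2}, whose only inputs are $V$, $s$ and $B$. There are numerical constants $c_1,c_2>0$ such that, for every value of $s$ and all $1\le T\le c_1n(B\wedge n)$, we have $\psi\in\Psi_{B,T}$ and
\begin{equation}\label{eq:upper}
\E_\mu\big[N^{bad}(\psi,T)\big]\ \le\ c_2\left[\frac{\sqrt T\vee(T/B)}{s}\wedge T\right].
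\end{equation}
\end{thm}

Inequality \eqref{eq:lower} is proved in Appendix~\ref{app:lower}, and \eqref{eq:upper} in Appendix~\ref{app:upper}.

\medskip
\noindent\textbf{Remark.} The lower bound of \cite{GILL} assumes $p/q\le\rho^*$ and $s\le1/(32(1+\rho^*))$, and has $32(1+\rho^*)$ in place of $12$. It is thus implied by \eqref{eq:lower}. The case $B=+\infty$ gives the unconstrained theorem of \cite{GILL}, including the fact that one strategy serves for all horizons $T\le c_1n^2$.

\subsection{Algorithm with Sparse Sampling}\label{sec:algo2}
The block sizes double until they reach $B+1$. The doubling is the usual way to avoid knowing the horizon.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Constrained Algorithm}

\medskip
\textbf{Inputs:} the nodes $V$, the parameter $s$ and the constraint $B$.
\begin{enumerate}
\item Relabel the nodes uniformly at random.
\item For $j=1,2,\dots$, as long as enough nodes remain, run \BLOCK\ on the next $m_j=2^j\wedge(B+1)$ nodes.
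\item Query the remaining pairs in lexicographic order. (This line is not reached for the horizons in Theorem~\ref{thm:main}.)
\end{enumerate}
\end{minipage}}

\section{Discussion}\label{sec:discussion}
Neither bound in Theorem~\ref{thm:main} involves $p/q$. So $s$ remains the right scaling parameter when $q$ is much smaller than $p$, although the Kullback--Leibler divergence used in \cite{GILL} is then much larger than $s$.

The algorithm uses $s$ only through $b$, and Lemma~\ref{lem:dev} only requires $b\ge48/(\eta^2s)$. If the algorithm is given a lower estimate $s'\le s$, then \eqref{eq:upper} holds with $s'$ in place of $s$.

Like the main theorems of \cite{GILL}, Theorem~\ref{thm:main} concerns expectations. The high-probability variant in the appendix of \cite{GILL}, and the conjecture made there for more than two communities, are not addressed here.

\appendix

\section{Proof of the Lower Bound}\label{app:lower}
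Fix $\mu$ and $\psi\in\Psi_{B,T}$, and write $\E=\E_\mu$. In this appendix, ``good'' and ``bad'' always refer to the communities of $\mu$. Set $k=\lfloor1/(12s)\rfloor\ge1$, so that $ks\le1/12\le2ks$.

\subsection{Early Queries Are Often Bad}

\begin{lem}\label{lem:swap}
Let $a$ and $a'$ be nodes of opposite communities. Among the queries up to time $T$ that contain $a$ or $a'$, call the first $k$ \emph{watched} (all of them if there are fewer than $k$). Let $Y$ be the number of watched queries and $Z$ the number of bad ones among them. Then $\E Z\ge\E Y/4$.
\end{lem}

\begin{proof}
Let $X=Y-Z\in[0,k]$. Let $\pi$ be the transposition of $a$ and $a'$, and write $\E'=\E_{\mu^\pi}$. The map $\pi$ preserves the set of pairs that meet $\{a,a'\}$. If $e$ is such a pair and $\pi(e)$ is good, then $e$ is bad. Hence (IL) gives
\begin{equation}\label{eq:sym}
\E'Y=\E Y,\qquad \E'X\le\E Z .
\end{equation}

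Condition on the internal randomness, and stop the strategy after the $k$-th watched query or at time $T$, whichever comes first. It is now a finite binary decision tree, and $X$ is a function of the leaf. Let $P(v)$ and $P'(v)$ be the probabilities of reaching a vertex $v$ under $\mu$ and $\mu^\pi$, and let $f(v)=\sqrt{P(v)P'(v)}$.

Consider an internal vertex $v$, with children $v0$ and $v1$. By (NR), the answer at $v$ is independent of the earlier answers. If it has the same law under $\mu$ and $\mu^\pi$, then $f(v)=f(v0)+f(v1)$. Otherwise the query at $v$ is watched, its two means are $p$ and $q$, and
\begin{align*}
f(v)-f(v0)-f(v1)&=\frac{f(v)}2\Big[(\sqrt p-\sqrt q)^2+(\sqrt{1-q}-\sqrt{1-p})^2\Big]\\
&\le\frac{f(v)}2\left[\frac{(p-q)^2}{p+q}+\frac{(p-q)^2}{2}\right]\le\frac{3s}{8}\big(P(v)+P'(v)\big).
\end{align*}
The sum over internal vertices telescopes, and $f=1$ at the root. Moreover, the sum of $P(v)$ over the vertices with a watched query is $\E Y$, and likewise for $P'$. With $\ell$ ranging over the leaves, we get
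\[
\sum_\ell\Big(\sqrt{P(\ell)}-\sqrt{P'(\ell)}\Big)^2=2\Big(1-\sum_\ell f(\ell)\Big)\le\frac{3s}4(\E Y+\E'Y).
\]
Multiplying $P\le2P'+2(\sqrt P-\sqrt{P'})^2$ by $X\le k$ and summing over the leaves yields
\[
\E X\le2\E'X+\frac{3ks}2(\E Y+\E'Y).
\]
This inequality is linear, so it still holds after averaging over the internal randomness. By \eqref{eq:sym} and $ks\le1/12$, it gives $\E Y-\E Z\le2\E Z+\E Y/4$, which is the claim.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}
Split $V$ into $n/2$ couples $\{a,a'\}$ of nodes from opposite communities. For each couple, $2Y\ge(N_a(T)\wedge k)+(N_{a'}(T)\wedge k)$. Each query meets at most two couples. Summing Lemma~\ref{lem:swap} over the couples therefore gives
\[
16\,\E\big[N^{bad}(\psi,T)\big]\ge\E S,\qquad\text{where } S=\sum_{a\in V}\big(N_a(T)\wedge k\big).
\]
We bound $S$ by the counting argument of \cite{GILL}. Let $H=\{a:N_a(T)>k\}$. If at least $T/2$ queries have an endpoint outside $H$, then $S\ge T/2$. Otherwise more than $T/2$ queries lie inside $H$. By (NR) and (SpS) there are at most $|H|(|H|\wedge B)/2$ such queries, so $|H|\ge\sqrt T\vee(T/B)$, while $S\ge k|H|$. In both cases,
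\[
2S\ge T\wedge\Big(2k\big(\sqrt T\vee(T/B)\big)\Big).
\]
Since $2k\ge1/(12s)$, this proves \eqref{eq:lower}.\qed

\section{Proof of the One-Block Upper Bound}\label{app:block}

\subsection{Proof of Theorem~\ref{thm:block}}
Only the bound on the regret needs a proof, the other claims being clear from the construction. Since $s\le1$, we have $b=O(1/s)$, so it suffices to bound the regret by $O(mb)$. If $m<64b$, the routine makes at most $m^2\le64mb$ queries. Assume from now on that $m\ge64b$.

Let $\cF$ be the $\sigma$-algebra generated by $z$ and the answers of Step~1. The next two lemmas describe Steps~1 and~2. They are proved in Section~\ref{app:lemmas}.

\begin{lem}\label{lem:core}
There is an event $\Omega\in\cF$, of probability at least $1-5e^{-\eta^2N/2}$, on which:
\begin{enumerate}
\item each community contains at least $m/5$ candidates;
\item $|\widehat\tau-\tau|\le2\eta\Delta$;
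\item there is a sign $\varepsilon$ such that $z_r=\varepsilon$ for all but at most $b$ nodes $r\in R$.
\end{enumerate}
\end{lem}

Since $L\ge4b$, the sign $\varepsilon$ is unique. Call a candidate $x$ an \emph{insider} if $z_x=\varepsilon$, and an \emph{outsider} otherwise.

\begin{lem}\label{lem:screen}
On $\Omega$ and conditionally on $\cF$, the screenings of the candidates are independent. An insider is rejected with probability at most $1/4$. For $4b\le k\le L$, an outsider survives its first $k$ queries with probability at most $e^{-3k/b}$.
\end{lem}

Let us count the bad pairs on $\Omega$, conditionally on $\cF$.

\paragraph{Step 1.} It makes $N^2\le4mb$ queries.

\paragraph{Step 2.} An insider forms at most $b$ bad pairs with $R$. An outsider makes on average at most $4b+\sum_{k\ge1}e^{-3k/b}\le5b$ queries. The expected cost of this step is thus at most $5mb$.

\paragraph{Step 3.} Each bad pair of line~5 contains an outsider that was never rejected. By \eqref{eq:sizes} and the inequality $e^u\ge u^2$ for $u\ge0$, the expected number of these pairs is at most
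\[
m^2e^{-3L/b}\le m^2e^{-\sqrt{m/b}}\le mb .
\]
There are at least $m/5$ insiders. By Hoeffding's inequality, at least half of them survive, except with probability at most $e^{-m/40}$. When they do, there are at least $m/10\ge2$ survivors. These form at least $(m/10)^2/4=m^2/400$ pairs, so line~6 makes no query.

\medskip
The routine never makes more than $m^2$ queries. The expected number of bad pairs is therefore at most
\[
10mb+m^2\big(e^{-m/40}+5e^{-\eta^2N/2}\big).
\]
As $N\ge\sqrt m$, the second term is $O(1)$.\qed

\subsection{Proofs of the Technical Lemmas}\label{app:lemmas}
Both proofs use the deviation inequality of Lemma~\ref{lem:dev}.

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Write $\bar z_I$ for the average of $z$ over a set $I$, and let $W=(A_{ij}-\tau-\Delta z_iz_j)_{i\in U,\,j\in U'}$. Let $\Omega$ be the event that $|\bar z_U|\le\eta$, that $|\bar z_{\cC}|\le\eta$, and that
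\begin{equation}\label{eq:noise}
\frac1{|I|}\sum_{i\in I}|(Wy)_i|\le\eta\Delta N
\end{equation}
for all $y\in\{-1,1\}^{U'}$ and all $I\subset U$ with $|I|=b$.

By Hoeffding's inequality for sampling without replacement, each of the first two conditions fails with probability at most $2e^{-\eta^2N/2}$. If the third fails, then $x^\top Wy>\eta\Delta bN$ for some sign vector $y$ and some $x\in\{-1,0,1\}^U$ with exactly $b$ non-zero entries. Given $z$, each $x^\top Wy$ is a signed sum of $bN$ independent centred Bernoulli variables. By Lemma~\ref{lem:dev} with $\ell=bN$ and a union bound, the third condition fails with probability at most $6^Ne^{-3N}\le e^{-N}$. This gives the bound on $\P(\Omega)$.

Now work on $\Omega$. Averaging over all the sets $I$ of size $b$ shows that \eqref{eq:noise} also holds for $I=U$.

\smallskip\noindent\emph{Point 1.} Each community has at least $(1-\eta)|\cC|/2\ge m/5$ candidates.

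\smallskip\noindent\emph{Point 2.} We have $\widehat\tau-\tau=\Delta\bar z_U\bar z_{U'}+N^{-2}\sum_{i,j}W_{ij}$. Both terms are at most $\eta\Delta$ in absolute value, the second by \eqref{eq:noise} with $I=U$ and $y=(1,\dots,1)$.

\smallskip\noindent\emph{Point 3.} For a sign vector $y$, let $\omega(y)=N^{-1}\sum_{j\in U'}z_jy_j$. Then
\begin{equation}\label{eq:decomp}
\frac{(My)_i}{\Delta N}=z_i\,\omega(y)+\xi_i(y),\qquad\text{where}\quad \xi_i(y)=\frac{(Wy)_i+(\tau-\widehat\tau)\sum_jy_j}{\Delta N}.
\end{equation}
By \eqref{eq:noise} and Point~2, the average of $|\xi_i(y)|$ over any $b$ rows, or over all the rows, is at most $3\eta$. In particular, $\|My\|_1/(\Delta N^2)$ is within $3\eta$ of $|\omega(y)|$. The vector $y=(z_j)_{j\in U'}$ has $\omega(y)=1$, so \eqref{eq:AN} gives
\[
|\omega(\widehat y)|\ge\kappa(1-3\eta)-3\eta\ge\kappa-6\eta=4\eta .
\]
Fewer than $b$ rows can satisfy $|\xi_i(\widehat y)|\ge4\eta$. On every other row, \eqref{eq:decomp} shows that $(M\widehat y)_i$ is non-zero and has the sign of $z_i\,\omega(\widehat y)$. Hence $z$ is constant on $R$ once these exceptional rows are removed.
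\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
Step~1 involves no candidate. So, given $\cF$, the list $r_1,\dots,r_L$ and the threshold $\widehat\tau$ are fixed, and the $A_{xr_i}$, for $x\in\cC$ and $i\le L$, are independent with means $\tau+\Delta z_xz_{r_i}$. This proves the independence.

Fix a candidate $x$ and let $g=\varepsilon z_x$, which is $1$ for an insider and $-1$ for an outsider. For $4b\le k\le L$, Lemma~\ref{lem:core} and $\eta\le1/10$ give
\[
g\,\E[D_k(x)\mid\cF]=\Delta\sum_{i\le k}\varepsilon z_{r_i}+gk(\tau-\widehat\tau)\ \ge\ \Delta(k-2b)-2\eta\Delta k\ \ge\ \eta\Delta k .
\]
Lemma~\ref{lem:dev}, with all signs equal to $-g$, then shows that for $4b\le\ell\le L$,
\[
\P\big(gD_k(x)\le0\text{ for some }k\in\{\ell,\dots,L\}\ \big|\ \cF\big)\le e^{-3\ell/b}.
\]
For an insider, take $\ell=4b$: it is rejected with probability at most $e^{-12}\le1/4$. An outsider that survives $\ell$ queries has $D_\ell(x)\ge0$, which has probability at most $e^{-3\ell/b}$.
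\end{proof}

\section{Proof of the Constrained Upper Bound}\label{app:upper}
The strategy satisfies (NR) by construction, and (IL) thanks to the relabelling. Take $c_1=10^{-6}$, let $1\le T\le c_1n(B\wedge n)$, and set $\nu=\sqrt T\vee(T/B)$. Then $1\le\nu\le n/1000$.

Let $J$ be the smallest integer such that $\sum_{j\le J}m_j^2\ge400T$, and consider the indices $j<J$. Those with $m_j=2^j$ satisfy $2^j\le20\sqrt T$, so their sizes add up to at most $40\sqrt T$. The others satisfy $m_j\le m_j^2/B$, so their sizes add up to at most $400T/B$. Since $m_1=2$ and $m_{j+1}\le2m_j$,
\[
\sum_{j\le J}m_j\ \le\ 2+2\sum_{j<J}m_j\ \le\ 2+80\sqrt T+800\,T/B\ \le\ 1000\,\nu\ \le\ n .
\]
The first $J$ blocks therefore fit in $V$. By Theorem~\ref{thm:block} they always supply at least $T$ queries. Each of the first $T$ queries thus lies inside one of these disjoint blocks, which have at most $B+1$ nodes. This gives (SpS).

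In the new labelling, the blocks are fixed sets and $z$ is uniform among balanced vectors. Theorem~\ref{thm:block} applies to each block and gives
\[
\E_\mu\big[N^{bad}(\psi,T)\big]\le\sum_{j\le J}\frac{c_0m_j}{s}\le\frac{1000\,c_0\,\nu}{s}.
\]
Together with $N^{bad}(\psi,T)\le T$, this proves \eqref{eq:upper}.\qed

\section{Probabilistic Inequalities}\label{app:ineq}
We use two classical results.

\smallskip\noindent\emph{Hoeffding's inequality} \cite{Hoeffding}. Consider $r$ variables in $[0,1]$ that are either independent or drawn uniformly without replacement from a finite population. The probability that their average exceeds its expectation by at least $u>0$ is at most $e^{-2ru^2}$. The same bound holds for the lower deviation.

\smallskip\noindent\emph{Ville's inequality} \cite{Ville}. A non-negative supermartingale started at $1$ ever reaches or exceeds a level $\lambda>0$ with probability at most $1/\lambda$.

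\smallskip
The second one gives the following maximal Chernoff bound, in which $\eta$ and $b$ are the constants of Section~\ref{sec:algo}.

\begin{lem}\label{lem:dev}
Let $(X_i)$ be a finite sequence of independent Bernoulli variables with means at most $p$. Let $(\epsilon_i)$ be fixed signs and $S_k=\sum_{i\le k}\epsilon_i(X_i-\E X_i)$. Then, for all $\ell\ge1$,
\[
\P\big(S_k\ge\eta\Delta k\text{ for some }k\ge\ell\big)\le e^{-3\ell/b}.
\]
\end{lem}

\begin{proof}
For $|\theta|\le1$, we have $\E e^{\theta(X_i-\E X_i)}\le\exp\big(p(e^\theta-1-\theta)\big)\le e^{p\theta^2}$. Take $\theta=\eta\Delta/(2p)\le1$. Then $\exp(\theta S_k-p\theta^2k)$ is a supermartingale started at $1$. If $S_k\ge\eta\Delta k$ for some $k\ge\ell$, then, using $\Delta^2/p\ge s/4$ and $b\ge48/(\eta^2s)$,
\[
\theta S_k-p\theta^2k\ \ge\ \frac{\eta^2\Delta^2}{4p}\,k\ \ge\ \frac{\eta^2s}{16}\,\ell\ \ge\ \frac{3\ell}{b}.
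\]
Ville's inequality concludes the proof.
\end{proof}

\begin{thebibliography}{GILL24}

\bibitem[AN06]{AN} N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35 (2006), 787--803.

\bibitem[BMOT26]{BMOT} S.~Basu, M.~Mukherjee, L.~Oettershagen and S.~Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055, 2026.

\bibitem[CK14]{CK} K.~Chandrasekaran and R.~Karp. Finding a most biased coin with fewest flips. \emph{COLT}, 2014. arXiv:1202.3639.

\bibitem[CRV15]{CRV} P.~Chin, A.~Rao and V.~Vu. Stochastic block model and community detection in sparse graphs: a spectral algorithm with optimal rate of recovery. \emph{COLT}, 2015. arXiv:1501.05021.

\bibitem[FC19]{FC} Y.~Fei and Y.~Chen. Exponential error rates of SDP for block models: beyond Grothendieck's inequality. \emph{IEEE Trans. Inform. Theory} 65 (2019), 551--571.

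\bibitem[FKQR21]{FKQR} D.~J.~Foster, S.~M.~Kakade, J.~Qian and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

\bibitem[GILL24]{GILL} C.~Giraud, Y.~Issartel, L.~Leh\'ericy and M.~Lerasle. Pair-matching: link prediction with adaptive queries. \emph{Math. Stat. Learn.} 7 (2024), 221--295. arXiv:1905.07342.

\bibitem[GMS19]{GMS} A.~Garivier, P.~M\'enard and G.~Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. \emph{Math. Oper. Res.} 44 (2019), 377--399.

\bibitem[GV16]{GV} O.~Gu\'edon and R.~Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields} 165 (2016), 1025--1049. arXiv:1411.4686.

\bibitem[Hoe63]{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem[Jay09]{Jayram} T.~S.~Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. \emph{APPROX--RANDOM}, 2009.

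\bibitem[KCG16]{KCG} E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{J. Mach. Learn. Res.} 17 (2016), 1--42.

\bibitem[LV19]{LV} J.~C.~H.~Lee and P.~Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. arXiv:1904.09228, 2019.

\bibitem[Vil39]{Ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Wal47]{Wald} A.~Wald. \emph{Sequential Analysis}. Wiley, 1947.

\bibitem[XH22]{XH} J.~Xia and Z.~Huang. Optimal clustering with noisy queries via multi-armed bandit. \emph{ICML}, 2022. arXiv:2207.05376.

\bibitem[YP14]{YP} S.-Y.~Yun and A.~Prouti\`ere. Community detection via random and adaptive sampling. \emph{COLT}, 2014.

\end{thebibliography}

\end{document}
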